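# On the exact price of intersectional fairness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pinzón, Palamidessi, Piantanida and Valencia found data sources with one protected attribute on which equal opportunity leaves nothing better than a constant classifier. With many protected attributes, one must also decide how deep into their intersections fairness should reach. We determine the cost of this decision for naive Bayes sources with bounded per-feature likelihood ratios, without assuming identically distributed features.

Suppose that equal opportunity, or equalized odds, is imposed on every group defined by at most $d$ attributes. We give the optimal error exponent for every $d$, which extends Chernoff's theorem to fair classification. We also locate a sharp transition at an explicit critical order. Slightly below it, a fair predictor can be almost perfect. Slightly above it, the protected attributes become useless: if they are the only features and positives are a minority, the best fair predictor is exactly a constant. The main tool is a sharp $L^1$ inequality for low-degree functions on product spaces.

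## I. Introduction

Equal opportunity (EO) and equalized odds [3] owe much of their appeal to the fact that a perfect predictor satisfies them. Pinzón et al. [1] showed that this reassurance can fail once the label is random given the features: on some sources, no EO predictor beats the best constant. They asked which sources behave in this way, and how large the gap to the Bayes classifier is in general.

With one binary attribute, the collapse looks exceptional. By the sufficiency condition of [1], it requires a group in which the same decision is optimal for everybody. However, people have many protected attributes, and a predictor can be fair to each of them while mistreating their intersections [5]. A natural remedy is to protect all intersections of up to $d$ attributes. We call $d$ the *order* of the requirement.

Order zero imposes nothing, and for independent features the optimal error is then governed by the Chernoff information. The highest order forces every full profile to have the same true positive rate. We describe what happens between these extremes. The collapse of [1] turns out to be a general feature of this model, and it can occur long before the highest order is reached.

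We establish the following results.

1. A weighted $L^1$ inequality for low-degree functions under an arbitrary finite product law (Theorem 1).
2. The optimal error exponent at every order, for both fairness notions (Theorem 2). The upper bound on the error has no prefactor and no remainder term.
3. A phase transition at an explicit critical order $D$, within a window of width $O(\sqrt D)$:
   - Above the window, a fair predictor gains essentially nothing from the protected attributes. Under a margin condition, its accuracy is at most the trivial one (Theorem 3).
   - Below the window, the protected attributes alone support an almost perfect fair predictor (Theorem 4).

## II. Related works

The benchmark of trivial accuracy comes from Cummings et al. [4], who combined fairness with privacy. The closest work to ours is [1], whose journal version [2] characterizes compatibility for one binary attribute. Optimal fair classifiers are described through Lagrange multipliers in [7] and, for overlapping groups, in [6]. Kearns et al. [5] give algorithms for rich families of subgroups. These works do not evaluate the optimum as the family grows.

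Dutta et al. [8], and later Nichani et al. [9], use Chernoff information to compare how separable two groups are. In our setting the fairness constraints change the large-deviation rate itself. At order zero we recover Chernoff's exponent [10], and our converse follows the change-of-measure pattern of [11].

Under EO of order $d$, the protected attributes of the accepted positives are $d$-wise independent. Extremal problems for such laws, and their duality with polynomial approximation, are studied in [12–15] for identically distributed bits, where symmetry reduces many questions to one variable. Our lower bounds use squared combinations of elementary symmetric polynomials, a device that also underlies the semicircle law of [16, 17].

Theorem 1 is a product-space counterpart of the weighted Bernstein–Walsh inequalities of Mhaskar and Saff [18]. Complex analysis was applied to low-degree functions on the cube in [19]. To our knowledge, Theorem 1 and the exponent in Theorem 2 are new.

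## III. Preliminaries

| Symbol | Meaning |
|---|---|
| $X,\ A=(A_1,\dots,A_m)$ | Non-protected and protected features |
| $Y,\ p$ | Binary label and $\Pr(Y=1)\in(0,1)$ |
| $P,\ N$ | Laws of $(X,A)$ given $Y=1$ and $Y=0$ |
| $H,\ H_A$ | Signal in all features and in the protected ones |
| $\tau$ | Trivial accuracy, $\max\{p,1-p\}$ |
| $\mathcal E,\ D_{\rm opp},\ D_{\rm odds}$ | Error exponent and critical orders |

### Data source

There are finitely many features, each with finitely many values, and $X$ may be empty. The features are independent given $Y$, so $P=\bigotimes_iP_i$ and $N=\bigotimes_iN_i$. All marginals have full support, and
$$\Lambda^{-1}\le N_i/P_i\le\Lambda .$$
The letters $c,C$ denote positive constants that depend only on $\Lambda$ and may change between occurrences. We set
$$H=\max\Big\{2,\ \sum_i\chi^2(N_i\|P_i)\Big\},$$
and define $H_A$ in the same way using only the protected features.

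We identify a product law $R$ with its tuple of marginals, and take convex combinations marginal by marginal. An expression such as $\ell P$ denotes the signed measure with density $\ell$ with respect to $P$.

### Classifiers and predictors

A predictor $f(x,a)\in[0,1]$ gives the probability of answering $1$. Its true and false positive rates are $\mathrm{TPR}(f)=\mathbb E_Pf$ and $\mathrm{FPR}(f)=\mathbb E_Nf$.

### Evaluation metrics

The error is $\mathrm{err}(f)=p(1-\mathrm{TPR}(f))+(1-p)\mathrm{FPR}(f)$, and the accuracy is $\mathrm{acc}(f)=1-\mathrm{err}(f)$.

A *group of order $d$* is obtained by fixing the values of at most $d$ protected attributes. A predictor is *$(d_1,d_0)$-fair* if all groups of order $d_1$ have the same true positive rate and all groups of order $d_0$ have the same false positive rate. Thus **EO of order $d$** is $(d,0)$-fairness, and **equalized odds of order $d$** is $(d,d)$-fairness. We write $\mathrm{err}^*(d_1,d_0)$ for the least error of such a predictor.

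A function of $A$ has *degree at most $d$* if it is a sum of functions that each depend on at most $d$ attributes. By linearity, $(d_1,d_0)$-fairness is equivalent to
$$\mathbb E_P[f\ell]=\mathrm{TPR}(f)\,\mathbb E_P\ell,\qquad \mathbb E_N[f\ell']=\mathrm{FPR}(f)\,\mathbb E_N\ell' \tag{1}$$
for all $\ell,\ell'$ with $\deg\ell\le d_1$ and $\deg\ell'\le d_0$.

## IV. The error vs order trade-off

For $0<w\le1$ and $-w<g\le1$, let
$$F_w(g)=\frac{1+g/w}{1+gw}.$$
Then $0<F_w(g)\le F_w(1)=1/w$. Moreover, $\log F_w$ is concave, since its derivative is $(1-w^2)/((w+g)(1+gw))$.

**Definition 1.** A *$(P,d)$-score* is a function
$$S=d\log w+\sum_{i\text{ protected}}\log F_w(g_i)+\sum_{i\text{ non-protected}}\log h_i .$$
Here $0<w\le1$, and $g_i,h_i$ are functions of feature $i$ with $-w<g_i\le1$, $\mathbb E_Pg_i=0$, $h_i>0$ and $\mathbb E_Ph_i=1$. For a product law $R$, let $I_d(R\|P)$ be the supremum of $\mathbb E_RS$ over these scores. The *fair error exponent* is
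$$\mathcal E(d_1,d_0)=\min_{R\text{ product}}\max\{I_{d_1}(R\|P),\ I_{d_0}(R\|N)\}.$$

For fixed $w$, the supremum splits into one concave problem per feature. The function $I_d$ is convex and lower semicontinuous in $R$, so the minimum is attained.

**Theorem 1.** *For every $(P,d)$-score $S$ and every real function $\ell$ of degree at most $d$,*
$$\mathbb E_P\big[|\ell|\,e^S\big]\le\mathbb E_P|\ell| .$$

*Proof.* The factors $h_i$ integrate to one, so we may discard $X$. The case $w=1$ is immediate. Assume $w<1$.

For each attribute we build a matrix $M_i(z)$ acting on complex measures on its values. Omit the index $i$. Let $e_a$ be the unit mass at $a$, and, unless $g\equiv0$, let $\pi=g^+P/\mathbb E_Pg^+$. If $g(a)\ge0$, put
$$M(z)e_a=\frac{z+g(a)}{1+g(a)z}\,e_a ,$$
where the fraction is $1$ when $g(a)=1$. If $g(a)=-r<0$, put
$$M(z)e_a=\frac{(w-r)(1-rw)\,z\,e_a-r(w-z)(1-wz)\,\pi}{w(1-rz)^2}.$$
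This matrix is analytic in a neighbourhood of the closed unit disc and has three properties.

1. *It is an $\ell^1$ contraction when $|z|=1$.* Columns of the first kind have norm one. For the second kind, use $r<w$, $|w-z|=|1-wz|$ and the identity
$$(w-r)(1-rw)+r|1-wz|^2=w|1-rz|^2 .$$
2. *$M(0)P=0$.* Indeed, $M(0)P=g^+P-(\mathbb E_Pg^-)\pi$, and $g$ has mean zero.
3. *$M(w)$ is multiplication by $wF_w(g)$.* This follows by substitution.

Now consider
$$y(z)=z^{d-m}\Big\langle\operatorname{sign}\ell,\ \Big(\bigotimes_iM_i(z)\Big)(\ell P)\Big\rangle .$$
The measure $\ell P$ is a sum of terms, each having at least $m-d$ tensor factors equal to $P_i$. By property 2, $y$ is analytic at zero. Tensor products of $\ell^1$ contractions are contractions, so $|y|\le\mathbb E_P|\ell|$ on the unit circle. The maximum principle gives the same bound at $z=w$. By property 3, $y(w)=\mathbb E_P[|\ell|e^S]$. ∎

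Taking $\ell=1$ and applying Jensen's inequality gives $I_d\le\mathrm{KL}$. In the other direction, suppose that all ratios $L_i=R_i/P_i$ lie in $(0,1/w]$. Choose $h_i=L_i$ and $g_i=w(L_i-1)$, so that $F_w(g_i)=L_i/(1+w^2(L_i-1))$. This yields
$$I_d(R\|P)\ge\mathrm{KL}(R\|P)-w^2\sum_i\chi^2(R_i\|P_i)+d\log w. \tag{2}$$
Letting $w\to0$ shows that $I_0=\mathrm{KL}$ for laws of full support. Such laws suffice in Definition 1, by Lemma 1 of the supplementary material. Hence $\mathcal E(0,0)$ is the Chernoff information of the source.

**Theorem 2.** *For all integers $d_1,d_0\ge0$, with $\mathcal E=\mathcal E(d_1,d_0)$,*
$$\min\{p,1-p\}\,e^{-\mathcal E-C\sqrt H\log H}\ \le\ \mathrm{err}^*(d_1,d_0)\ \le\ e^{-\mathcal E}.$$

*Proof.* We first find a set that separates the low-degree reweightings of $P$ from those of $N$. We then correct its indicator into an exactly fair predictor, and finally prove the converse.

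*Part 1: a separating set.* If $\mathcal E\le\log2$, the constant $1/2$ proves the upper bound. Otherwise fix $E'\in(\log2,\mathcal E)$ and let $\eta=e^{-E'}$.

Let $\mathcal S$ be the convex hull of all $(P,d_1)$-scores and $(N,d_0)$-scores. Scores are additive, so $\mathbb E_RS$ is affine in the tuple $R$. By the minimax theorem,
$$\mathcal E=\sup_{S\in\mathcal S}\min_R\mathbb E_RS=\sup_{S\in\mathcal S}\min_{x,a}S(x,a).$$
Thus $\lambda S_1+(1-\lambda)S_0\ge E'$ everywhere, for some $\lambda\in[0,1]$ and some convex combinations $S_1,S_0$ of scores of the two kinds. Theorem 1 extends to these combinations by convexity of the exponential.

Let $G=\{S_1<E'\}$. Then $S_0\ge E'$ on $G$. For $\deg\ell\le d_1$ and $\deg\ell'\le d_0$, Markov's inequality gives
$$\mathbb E_P[|\ell|;G^c]\le\eta\,\mathbb E_P|\ell|,\qquad \mathbb E_N[|\ell'|;G]\le\eta\,\mathbb E_N|\ell'|. \tag{3}$$

*Part 2: exact fairness.* Applying the triangle inequality separately on $G$ and $G^c$, we obtain from (3)
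$$\|\ell P+\ell'N\|_1\ge(1-2\eta)\big(\mathbb E_P|\ell|+\mathbb E_N|\ell'|\big).$$
Therefore the linear functional
$$\ell P+\ell'N\longmapsto(1-2\eta)\big(\mathbb E_P[\ell;G^c]-\mathbb E_N[\ell';G]\big)$$
is well defined and has norm at most $\eta$. By the Hahn–Banach theorem, it is given by integration against a function $q$ with $|q|\le\eta$.

Set $f=\eta+(1-2\eta)\mathbf 1_G+q$, which takes values in $[0,1]$. Then $\mathbb E_P[f\ell]=(1-\eta)\mathbb E_P\ell$ and $\mathbb E_N[f\ell']=\eta\,\mathbb E_N\ell'$. By (1), $f$ is fair and has error $\eta$. Letting $E'\uparrow\mathcal E$ proves the upper bound.

*Part 3: the converse.* We use Lemmas 1–3 of the supplementary material. Let $R$ be the minimizer provided by Lemma 1. We claim that for every $d$ there is a function $U\ge0$, with $\deg U\le d$ and $\mathbb E_PU\le1$, such that
$$UP\ge e^{-I_d(R\|P)-C\sqrt H\log H}\,R \tag{4}$$
on a set of $R$-probability at least $3/4$. Take $n=\lceil C_1\sqrt H\rceil$ with $C_1$ large.

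If $d\le2n$, take $U=1$. By Lemma 1, $\log(R/P)$ has variance at most $CH$ under $R$. By (2) with $w=1/(\Lambda^2H)$, its mean is at most $I_d(R\|P)+C\sqrt H\log H$. Chebyshev's inequality gives (4).

Suppose $d>2n$. The function $K(w)$ of Lemma 3 is continuous and at most $CwH$. Hence there is a largest $w\le1$ with $K(w)\le d-2n$, and it satisfies $w\ge c/H$. Either $w=1$ or $K(w)=d-2n$. In both cases, $K(w)\log w=(d-2n)\log w$.

Take $U_0,Z,S_A$ from Lemma 3, and let $S=S_A+\sum_{i\text{ non-protected}}\log(R_i/P_i)$. Then $S+2n\log w$ is a $(P,d)$-score, so
$$\mathbb E_RS\le I_d(R\|P)+2n\log(1/w).$$
Also $\operatorname{Var}_RS\le CH$ by Lemmas 1 and 2, and $\mathbb E_RZ\le1/16$ if $C_1$ is large. With $R$-probability at least $3/4$, both $Z\le1/2$ and $S\le\mathbb E_RS+C\sqrt H$. Since $U_0P\ge e^{-S}(1-Z)R$, the function $U=w^{2n}U_0$ satisfies (4).

Apply the claim to $(P,d_1)$ and, symmetrically, to $(N,d_0)$, obtaining $U$ and $U'$. Both bounds hold on a common set of $R$-probability at least $1/2$. For a fair $f$, (1) gives
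$$1-\mathrm{TPR}(f)+\mathrm{FPR}(f)\ge\mathbb E_P[(1-f)U]+\mathbb E_N[fU']\ge\tfrac12e^{-\mathcal E-C\sqrt H\log H}.$$
The lower bound follows. ∎

This answers the question about the accuracy gap at the exponential scale. For fixed $p$, fairness multiplies the Bayes error by
$$\exp\big(\mathcal E(0,0)-\mathcal E(d_1,d_0)+O(\sqrt H\log H)\big).$$

## V. Strong impossibility result

An exponent cannot distinguish a small gain over the constant classifiers from no gain at all. We now prove impossibility in the exact sense of [1]. The relevant quantity comes from differentiating $\log F_w$ at $w=1$.

**Definition 2.** For laws of one attribute, let
$$\delta(R_i\|P_i)=\sup\Big\{\mathbb E_{R_i}\frac{2g}{1+g}\ :\ -1<g\le1,\ \mathbb E_{P_i}g=0\Big\}.$$
Let $D(R\|P)$ be the sum of these values over the protected attributes. The *critical orders* are
$$D_{\rm opp}=D(N\|P),\qquad D_{\rm odds}=\min_{R\text{ product}}\max\{D(R\|P),D(R\|N)\}.$$

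Write $\mathrm{BC}_i=\sum_a\sqrt{P_i(a)N_i(a)}$ for the Bhattacharyya coefficient. If $N_i/P_i\le4\,\mathrm{BC}_i^2$ for each protected attribute, Lemma 2 gives
$$D_{\rm opp}=2\sum_{i\text{ protected}}(1-\mathrm{BC}_i^2).$$
In general, Lemmas 1 and 2 and the triangle inequality for the Hellinger distance show that both critical orders are within constant factors of $\sum_{i\text{ protected}}\chi^2(N_i\|P_i)$.

**Theorem 3.** *Let $t>0$ and $\eta=C\sqrt{H_A}/t$. Suppose that $f$ satisfies EO of order $d\ge D_{\rm opp}+t$, or equalized odds of order $d\ge D_{\rm odds}+t$.*

1. *There is a predictor $\tilde f$ depending only on $X$ such that*
$$\mathrm{TPR}(\tilde f)\ge(1-\eta)\mathrm{TPR}(f),\qquad\mathrm{FPR}(\tilde f)\le\mathrm{FPR}(f).$$
2. *If $\Pr(Y=1\mid X)\le(1-\eta)/2$ everywhere, then $\mathrm{acc}(f)\le\tau$. For equalized odds, this also holds with the labels exchanged.*

*Proof.* We may assume $\eta<1$, since otherwise $\tilde f=0$ works and the second claim is vacuous. For $C$ large, $n=\lfloor t/2\rfloor-1$ is then at least $\max\{\sqrt{H_A},t/4\}$. We apply Lemma 3 with $w=1$ to laws of $A$.

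For EO, take $R=N$, $U'=1$ and $Z'=0$. For equalized odds, let $R$ attain $D_{\rm odds}$ as in Lemma 1, and obtain $U',Z'$ from Lemma 3(i) with $N$ in place of $P$. In both cases,
$$\nu:=(1-Z')^+R\le U'N,\qquad \mathbb E_NU'\le1,$$
and (1) applies to $U'$. Lemma 3(ii) now supplies $\ell$ of degree at most $d$ with
$$\ell P\le\nu\le U'N,\qquad\mathbb E_P\ell\ge1-\eta .$$

The measure $\nu$ has mass at most one, so $\tilde f(x)=\sum_a\nu(a)f(x,a)$ is a predictor. By conditional independence and (1),
$$\mathrm{TPR}(\tilde f)\ge\mathbb E_P[f\ell]\ge(1-\eta)\mathrm{TPR}(f),\qquad \mathrm{FPR}(\tilde f)\le\mathbb E_N[fU']\le\mathrm{FPR}(f).$$

The hypothesis of the second claim implies $\Pr(Y=1\mid X)\le(1-\eta)\Pr(Y=0\mid X)$. Multiplying by $\tilde f$ and averaging gives $p\,\mathrm{TPR}(\tilde f)\le(1-\eta)(1-p)\mathrm{FPR}(\tilde f)$. Hence $p\,\mathrm{TPR}(f)\le(1-p)\mathrm{FPR}(f)$. So $\mathrm{err}(f)\ge p$, which is the error of the constant $0$. Finally, equalized odds and $D_{\rm odds}$ are symmetric in the labels. ∎

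When $X$ is empty, the condition in the second claim reads $t\ge C\sqrt{H_A}/(1-2p)$ with $p<1/2$. The order that forces trivial accuracy is thus bounded in terms of the total signal, however many attributes there are.

## VI. Probabilistic vs deterministic sources

On a deterministic source, the perfect predictor is fair at every order. The following example shows that an exponentially small Bayes error gives no such protection.

**Example 1.** Let $X$ be empty and fix $p<1/2$. Suppose that each of $m$ binary attributes independently agrees with $Y$ with probability $(1+\beta)/2$, where $0<\beta\le1/2$. Then
$$D_{\rm opp}=2\beta^2m,\qquad D_{\rm odds}=\big(1-\sqrt{1-\beta^2}\big)m .$$
Both values follow from Lemma 2(c). For the second, symmetry and convexity show that the uniform law is an optimal $R$.

Take $\beta=0.1$ and let $m$ grow. By Hoeffding's inequality, majority vote has error at most $e^{-m/200}$. Nevertheless, EO of order $\lceil0.021m\rceil$ eventually forces exactly trivial accuracy. So does equalized odds of order $\lceil0.006m\rceil$.

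At these orders, every protected group contains profiles on both sides of the Bayes decision boundary, because the free attributes can outvote the fixed ones. Therefore the sufficiency condition of [1] does not extend to overlapping groups.

## VII. Sufficiency condition

The critical order supplies a replacement for that condition, and shows that Theorem 3 puts the transition in the right place.

**Theorem 4.** *Let $D=D_{\rm opp}$ for EO and $D=D_{\rm odds}$ for equalized odds. If $d\le D$, some predictor depending only on $A$ is fair of order $d$ and has error at most*
$$\exp\big(-c(D-d)^2/H_A\big).$$

*Proof.* Discard $X$, so that $H=H_A$. By Theorem 2, it suffices to bound $\mathcal E$ from below.

Let $R^\circ$ be an intermediate law, as defined in the supplementary material, with $D^\circ=D(R^\circ\|P)\ge d$. Let $g_i$ be its functions from Lemma 2 at $w=1$. Since $1+g_i\ge1/\Lambda$, these functions also define a $(P,d)$-score $S$ with parameter $w=1-s$, for $0\le s\le1/(2\Lambda)$. In this range,
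$$1-\frac1{F_w(g)}=\frac{(1-w^2)g}{w+g}\ge(1-w^2)\Big(\frac g{1+g}+\frac{sg}w-Csg^2\Big).$$
Lemmas 1 and 2 give $\mathbb E_{R^\circ}g_i\ge0$, $\sum_i\mathbb E_{R^\circ}g_i^2\le CH$ and $D^\circ\le CH$. For every product law $R$, Jensen's inequality therefore yields
$$
\begin{aligned}
I_d(R\|P)+\mathrm{KL}(R\|R^\circ)&\ge-\log\mathbb E_{R^\circ}e^{-S}\\
&\ge d\log w+\sum_i\mathbb E_{R^\circ}\Big[1-\frac1{F_w(g_i)}\Big]\\
&\ge s(D^\circ-d)-Cs^2H .
\end{aligned}
$$
With $s=c(D^\circ-d)/H$, the last expression is at least $c(D^\circ-d)^2/H$.

Let $R$ be an intermediate law attaining $\mathcal E$. For EO, take $R^\circ=N$. The left side is then at most $2\mathcal E(d,0)$. For equalized odds, take $R^\circ=R$. One of $D(R\|P)$ and $D(R\|N)$ is at least $D_{\rm odds}$, and we apply the bound on that side. ∎

In particular, non-trivial accuracy is attainable when $D-d>C\sqrt{H_A\log(1/(1-\tau))}$. For empty $X$ and fixed $p<1/2$, the optimal accuracy falls from nearly $1$ to exactly $\tau$ within $O(\sqrt D)$ orders of $D$.

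## VIII. Conclusion and future work

For naive Bayes sources, the price of intersectional fairness is obtained by replacing the Kullback–Leibler divergence with $I_d$ in Chernoff's formula. The critical order also has a meaning for audits. Below it, a highly accurate predictor that reads only protected attributes can pass every test of that order exactly. Above it, passing the tests removes essentially all the value of those attributes.

Our results concern exact constraints and conditionally independent features. A fixed tolerance gives a different problem, since an accurate predictor already has nearly equal rates on most groups. It remains open to interpolate between exact and approximate fairness, and to treat dependent attributes. The predictor in Theorem 2 is obtained by duality, and an efficient construction with the same exponent would also be of interest.

## Supplementary Material

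Every statement below also holds with $P$ and $N$ exchanged. This changes $H$ and $H_A$ by a factor of at most $\Lambda$.

### A. Intermediate laws

A product law $R$ is *intermediate* if there is no feature $i$ with values $a,a'$ such that both $R_i/P_i$ and $R_i/N_i$ are strictly larger at $a$ than at $a'$. The laws $P$ and $N$ are intermediate.

**Lemma 1.** *The minima defining $\mathcal E$ and $D_{\rm odds}$ are attained at intermediate laws. Every intermediate law satisfies*
$$\Lambda^{-2}\le R_i/P_i\le\Lambda^2,\qquad\chi^2(R_i\|P_i)\le C\chi^2(N_i\|P_i).$$

*Proof.* Among the minimizers, which form a compact set, choose one minimizing $\sum_i\chi^2(R_i\|P_i)$. Suppose that $i,a,a'$ violate the definition, and move a small mass from $a$ to $a'$.

The new law lies on the segment from $R$ to the law $\bar R$ that splits the mass of $\{a,a'\}$ in proportion to $P_i$. Given a score $S$, form $\bar S$ by replacing $g_i$, or $h_i$, with its $P_i$-average on this pair. Concavity gives
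$$\mathbb E_{\bar R}S\le\mathbb E_{\bar R}\bar S=\mathbb E_R\bar S .$$
Hence $I_d(\bar R\|P)\le I_d(R\|P)$. By convexity, the move does not increase $I_d(\cdot\|P)$. The same argument applies to $N$, and to $D$, because $2g/(1+g)$ is concave. But the move strictly decreases $\chi^2(R_i\|P_i)$, a contradiction.

Now let $R$ be intermediate, and put $L=R_i/P_i$ and $L'=N_i/P_i$. Whenever $L(a)>L(a')$, we have $L(a)L'(a')\le L(a')L'(a)$. Thus $L>0$, and any two of its values have ratio at most $\Lambda^2$. Since $L$ has mean one, the first bound follows. The same inequality gives $|L(a)-L(a')|\le C|L'(a)-L'(a')|$. Square this and average over independent $a,a'\sim P_i$. ∎

### B. Factoring one likelihood ratio

**Lemma 2.** *Fix an intermediate law and a protected attribute, and omit the index. Write $L=R/P$ and $\chi^2=\chi^2(R\|P)$. For $0<w\le1$ there are a number $\alpha>0$ and functions $g,\varphi$, all continuous in $w$, such that*
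$$L=\alpha^2(1+g/w)(1+gw)+\varphi. \tag{5}$$
*Here $-w<g\le1$, $\mathbb E_Pg=0$, and $\varphi\ge0$ vanishes outside $\{g=1\}$. Put $v=\alpha^2\mathbb E_Pg^2$, $\gamma=\mathbb E_P\varphi$ and $\kappa=2v+\gamma$. Then:*

- (a) *$\alpha^2+v+\gamma=1$ and $1+gw\ge1/\Lambda$.*
- (b) *$\mathbb E_Rg\ge0$, $\ \mathbb E_Rg^2\le Cw^2\chi^2$, $\ \kappa\le Cw\chi^2$ and $\ \mathbb E_R\log^2F_w(g)\le C\chi^2$.*
- (c) *At $w=1$, $\kappa=\delta(R\|P)\ge1-\mathrm{BC}^2$, where $\mathrm{BC}=\mathbb E_P\sqrt L$. If $L\le4\,\mathrm{BC}^2$, then $\delta(R\|P)=2(1-\mathrm{BC}^2)$.*

*Proof.* Given $\alpha$, solve $\alpha^2(1+g/w)(1+gw)=L$ on $(-w,\infty)$, and cap the solution at $1$. As $\alpha$ grows, $\mathbb E_Pg$ decreases continuously from $1$ towards $-w$, strictly once it is below $1$. It therefore has a unique zero, which is continuous in $w$. Define $\varphi$ by (5).

(a) Taking means in (5) gives the identity, so $\alpha\le1$. Where $g\le0$, we have $(1+gw)^2\ge(1+g/w)(1+gw)\ge\Lambda^{-2}$. At such a point, (5) also gives $1+g/w\ge\Lambda^{-2}$ and $\alpha^2\ge\Lambda^{-2}$.

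(b) By (5),
$$g(L-\alpha^2)=\alpha^2g^2(1/w+w+g)+\varphi\ge\alpha^2g^2/w+\varphi .$$
Taking means,
$$v/w+\gamma\le\mathbb E_Rg=\mathbb E_P[g(L-1)]\le\chi\,(\mathbb E_Pg^2)^{1/2}.$$
Hence $(\mathbb E_Pg^2)^{1/2}\le\Lambda^2w\chi$, and the first three bounds follow. The last follows from $|\log F_w(g)|\le C|g|/w$, which holds by the lower bounds just proved.

(c) At $w=1$, the value $g(a)$ maximizes $2L(a)y/(1+y)-2\alpha^2y$ over $y\in(-1,1]$. So $g$ attains $\delta$, and (5) gives $\mathbb E_R[2g/(1+g)]=2v+\gamma$. Also $\alpha=\mathbb E_P[\alpha(1+g)]\le\mathrm{BC}$, so $\kappa\ge1-\alpha^2\ge1-\mathrm{BC}^2$. If $L\le4\,\mathrm{BC}^2$, the solution is $\alpha=\mathrm{BC}$, $g=\sqrt L/\alpha-1$ and $\varphi=0$. ∎

### C. Low-degree bounds on a likelihood ratio

In this section, all laws are laws of $A$. A *penalty* for a product law is a finite sum of terms of two kinds: nonnegative functions of one coordinate, and squares of centered additive functions. A penalty is nonnegative and has degree at most two.

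**Lemma 3.** *Let $R$ be intermediate, $0<w\le1$, and $n\ge\sqrt{H_A}$ an integer. Using Lemma 2 for each attribute, put*
$$K=K(w)=\sum_i\kappa_i,\qquad S_A=K\log w+\sum_i\log F_w(g_i),\qquad\varepsilon=\sqrt{H_A}/n .$$

- (i) *There are $U_0\ge0$ of degree at most $K+2n$ and a penalty $Z$ for $R$ such that*
$$\mathbb E_PU_0\le w^{-2n},\qquad U_0P\ge e^{-S_A}(1-Z)R,\qquad\mathbb E_RZ\le C\varepsilon .$$
- (ii) *If $w=1$, then for every penalty $Z'$ for $R$ there is $\ell$ of degree at most $K+2n+2$ such that*
$$\ell P\le(1-Z')^+R,\qquad\mathbb E_P\ell\ge1-C(\varepsilon+\mathbb E_RZ').$$

By Lemmas 1 and 2, $K\le CwH_A$. At $w=1$, we have $K=D(R\|P)$ and $S_A=0$.

*Proof.* *Part 1: an enlarged space.* Attach a bit $\sigma_i$ to each attribute. Define a product law $\mu$ of $(A,\sigma)$ by
$$\mu_i(\cdot,0)=\alpha_i^2(1+g_i/w)(1+g_iw)P_i,\qquad\mu_i(\cdot,1)=\varphi_iP_i .$$
By (5), its marginal on $A$ is $R$. For complex $\zeta$, let
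$$\Psi(\zeta)=\prod_{i:\sigma_i=0}\alpha_i(1+g_i\zeta^2)\prod_{i:\sigma_i=1}\zeta\sqrt{\varphi_i}=\sum_j\Psi_j\zeta^j .$$
Since $F_w(g_i)=1/w$ on the support of $\varphi_i$,
$$w^{-K}\Psi(\sqrt w)^2P=e^{-S_A}\mu. \tag{6}$$

Consider $L^2$ of $P$ times the counting measure on $\sigma$. In one coordinate, the three functions $\alpha_i\mathbf 1_{\sigma_i=0}$, $\alpha_ig_i\mathbf 1_{\sigma_i=0}$ and $\sqrt{\varphi_i}\,\mathbf 1_{\sigma_i=1}$ are orthogonal. Their squared norms add up to one, by Lemma 2(a). Hence the $\Psi_j$ are orthogonal and $\sum_j\|\Psi_j\|^2=1$.

*Part 2: truncating the degree.* Let $T$ be a real random variable with density proportional to $(\sin(n\theta/6)/\theta)^6$, a Jackson-type kernel. It is symmetric, with $\mathbb ET^2\le C/n^2$ and $\mathbb ET^4\le C/n^4$. Its characteristic function vanishes outside $(-n,n)$. Therefore $k(y)=\mathbb E[e^{\mathrm iyT}\cos^nT]$ is real, bounded by one in absolute value, and zero for $|y|\ge2n$. Define
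$$u=\sum_jk(j-K)\,w^{(j-K)/2}\,\Psi_j,\qquad U_0=\sum_\sigma u^2 .$$
Orthogonality gives $\mathbb E_PU_0\le w^{-2n}$.

Fix $\sigma$ and write $s=\sum_i\sigma_i$. Then $\Psi_j$ is $\prod_{i:\sigma_i=1}\sqrt{\varphi_i}$ times a function of degree at most $(j-s)/2$. Thus $u^2$ has degree at most $s+(K+2n-s)=K+2n$.

*Part 3: pointwise estimates.* Put
$$b_i=(1-\sigma_i)\frac{g_iw}{1+g_iw},\qquad B=\sum_ib_i,\qquad V=\sum_ib_i^2 .$$
Then $u=\rho\,w^{-K/2}\Psi(\sqrt w)$, where $\rho=\mathbb E\,\Phi(T)$ is real and
$$\Phi(\theta)=e^{\mathrm i\theta(s-K)}\cos^n\theta\,\prod_i\big(1+b_i(e^{2\mathrm i\theta}-1)\big).$$

Lemma 2(a) gives $|b_i|\le C$. Direct computation gives
$$\mathbb E_\mu\sigma_i=\gamma_i,\qquad\mathbb E_\mu b_i=v_i,\qquad\mathbb E_\mu b_i^2=\alpha_i^2\,\mathbb E_P[g_i^2w^2F_w(g_i)]\le v_i .$$
Consequently $\mathbb E_\mu(s+2B)=K$ and $\mathbb E_\mu V\le\mathbb E_\mu B\le K$. Each of $s,B,V$ has variance at most $CK$. Define a penalty for $\mu$ by
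$$\Delta=\frac{64}{n^2}\Big[(s-\mathbb E_\mu s)^2+(B-\mathbb E_\mu B)^2+(V-\mathbb E_\mu V)^2\Big].$$
It satisfies $\mathbb E_\mu\Delta\le C\varepsilon^2$.

Suppose $\Delta<1$. Then $V-B\le n/4$, and both $|B|$ and $V$ are at most $K+n$. The identity
$$|1+b(e^{2\mathrm i\theta}-1)|^2=1+4(b^2-b)\sin^2\theta \tag{7}$$
implies
$$|\Phi(\theta)|^2\le\exp\big((4(V-B)-n)\sin^2\theta\big)\le1 .$$
In particular, $\rho^2\le1$. For $|\theta|\le c$, expanding the logarithms gives
$$\log\Phi(\theta)=\mathrm i\theta(s+2B-K)+O\big(\theta^2(n+K)\big).$$
The exponential is 1-Lipschitz on the left half-plane, and $(s+2B-K)^2\le n^2\Delta$. Hence
$$1-\operatorname{Re}\Phi(\theta)\le C\theta^2(n^2\Delta+n+K).$$
This also holds for $|\theta|>c$, because $|\Phi|\le1$. Averaging over $T$ and using $\rho^2\ge2\rho-1$, we get
$$\rho^2\ge1-C(\Delta+\varepsilon). \tag{8}$$
With $C\ge1$, (8) is also true when $\Delta\ge1$.

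By (6), $u^2P=\rho^2e^{-S_A}\mu$. Summing over $\sigma$ proves the remaining inequalities in (i), with $Z=C(\mathbb E_\mu[\Delta\mid A]+\varepsilon)$. This is a penalty for $R$. Indeed, for any sum $W=\sum_iW_i$ of centered one-coordinate functions,
$$\mathbb E_\mu[W^2\mid A]=\Big(\sum_i\mathbb E_\mu[W_i\mid A_i]\Big)^2+\sum_i\operatorname{Var}_\mu(W_i\mid A_i).$$

*Part 4: the bound from below.* Let $w=1$ and set
$$\ell=\sum_\sigma u^2(1-\Delta-Z').$$
Its degree is at most $K+2n+2$. A summand can be positive only if $\Delta<1$, and then $u^2P\le\mu$. Hence $\ell P\le(1-Z')^+R$.

It remains to bound the mean of $\ell$. The measure $\mu_\theta=|\Psi(e^{\mathrm i\theta})|^2P$ is a product probability law, by the orthogonality in Part 1. By (7), its $i$th factor has density $1+4(b_i^2-b_i)\sin^2\theta\le C$ with respect to $\mu_i$. For $W$ as above, independence and the Cauchy–Schwarz inequality give
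$$
\begin{aligned}
\mathbb E_{\mu_\theta}W^2&\le C\sum_i\mathbb E_\mu W_i^2+16\theta^4\Big(\sum_i\mathbb E_\mu[W_i(b_i^2-b_i)]\Big)^2\\
&\le C(1+H_A\theta^4)\,\mathbb E_\mu W^2 .
\end{aligned}
$$
The same comparison holds for nonnegative functions of one coordinate. It therefore holds for the penalty $\Delta+Z'$.

Finally, Jensen's inequality gives $u^2\le\mathbb E_T|\Psi(e^{\mathrm iT})|^2$, and (i) gives $\mathbb E_PU_0\ge1-C\varepsilon$. Since $H_A\,\mathbb ET^4\le C$,
$$\mathbb E_P\ell\ge\mathbb E_PU_0-\mathbb E_T\mathbb E_{\mu_T}[\Delta+Z']\ge1-C(\varepsilon+\mathbb E_RZ').\qquad∎$$
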